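# Sharp Bounds for the Chi-Square Inflation Factor of Robust Wald-type Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald-type tests based on the minimum density power divergence estimator use a variance computed at the model. Away from the model, their null distribution is distorted by the chi-square inflation factor. We ask how large this factor can be. For linear hypotheses in the normal linear model with $d$ responses, we find the exact limit of the worst-case level over all normal scale mixtures, with no moment condition and no bound on the amount of contamination. The uncorrected test keeps its asymptotic level uniformly over this class if and only if the tuning parameter $\beta>0$ is at least a critical value $\beta_d$. Here $\beta_1\approx0.573$ is the positive root of $8\beta^3+5\beta^2-2\beta-2$. We show that $\beta_d\le1$ exactly when $d\le9$, and that $\beta_d\sim2^{d/2+1}/(ed)$. For the usual smaller values of $\beta$ we give the sharp correction of the critical value.

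## 1 Introduction

A robust test should keep its level when the model fails. The Wald-type tests of Basu et al. (2016, 2018) replace the maximum likelihood estimator by the minimum density power divergence estimator (MDPDE) of Basu et al. (1998). They standardize it by its asymptotic variance at the model. Heavy tails can therefore disturb the level even when they cause no bias.

Ghosh et al. (2016, Section 5), following Lindsay (1994) and Ghosh et al. (2015), measured this effect by the chi-square inflation factor (CSIF). They differentiated the factor under an infinitesimal contamination, holding the parameter fixed. The derivative is a relative of the change-of-variance function (Hampel et al., 1986). It does not tell us how large the factor can become, or whether it must exceed one at all.

For Student's test the corresponding question has a known answer. At two-sided levels up to $0.083$, the test is conservative for independent normal observations with arbitrary variances (Bakirov and Székely, 2006; Székely, 2006; see also Ibragimov and Müller, 2010). For M-estimators, Collins (1977) and Collins and Portnoy (1981) maximized the asymptotic variance over classes of distributions. Our variational problem is a moment problem of their type, constrained by the scale equation. Salibian-Barrera and Zamar (2004) proved uniform asymptotic normality of location estimators with estimated scale, on contamination neighbourhoods of limited size. Recently, a correction factor for robust score tests on correlations was derived and estimated at a given elliptical law (arXiv:2612.12504). We know of no earlier determination of the worst-case level of a Wald-type test based on the MDPDE over such a class as ours.

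In this paper we determine that level over all normal scale mixtures. The class includes the contaminated normal, Student, Laplace, logistic and symmetric stable laws. Two effects compete. Discarding outliers reduces the effective sample size, which inflates the statistic. Outliers also increase the MDPDE of scale, which deflates it. We show that the second effect prevails for every mixture exactly when $\beta\ge\beta_d$. Unlike the theorem for Student's test, our result is asymptotic. On the other hand, it holds at every level, and it covers regression and multivariate responses.

Section 2 fixes the notation. Section 3 reduces the worst-case level to the largest CSIF, which is studied in Section 4. Section 5 contains examples, Section 6 discusses the tuning parameter, and Section 7 concludes. The conditions and proofs are in the Appendix.

## 2 Preliminaries

Fix $\beta>0$ and a dimension $d$, and write
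$$
q=\frac d2,\quad m=q+1,\quad t_0=\frac1{1+\beta},\quad \kappa=\frac{1+2\beta}{1+\beta},\quad \zeta=\frac{(1+\beta)^2}{1+2\beta},\quad \xi=\beta t_0^m .
$$
For $z\in\mathbb R^d$ let $w(z)=e^{-\beta|z|^2/2}$. For matrices, $|\cdot|$ is the determinant and $\|\cdot\|$ is the Frobenius norm.

### 2.1 Wald-type Test Statistics for the Linear Model

Consider $y_i=B^Tx_i+\epsilon_i$, $i=1,\dots,n$, with fixed $x_i\in\mathbb R^p$ and working model $\epsilon_i\sim\mathcal N_d(0,\Sigma)$. The MDPDE $(\hat B,\hat\Sigma)$ is any measurable global maximizer of
$$
M_n=|\Sigma|^{-\beta/2}(A_n-\xi),\qquad A_n=\frac1n\sum_{i=1}^n w\big(\Sigma^{-1/2}(y_i-B^Tx_i)\big).
$$
Let $Q_n=n^{-1}\sum x_ix_i^T$, and let $L$ be a $pd\times r$ matrix of rank $r$. The Wald-type statistic for $H_0:L^T\operatorname{vec}B=l_0$ is
$$
W_n=n\zeta^{-m}(L^T\operatorname{vec}\hat B-l_0)^T\big[L^T(\hat\Sigma\otimes Q_n^{-1})L\big]^{-1}(L^T\operatorname{vec}\hat B-l_0).
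$$
It is referred to $\chi^2_r$. For $d=1$ this is the test in Section 6.3 of Ghosh et al. (2016).

### 2.2 The Chi-Square Inflation Factor under Scale Mixtures

Suppose that $\epsilon_i$, given $s_i$, is $\mathcal N_d(0,s_i\Omega)$, where $s_i$ has law $\nu$. Then the population criterion is maximized at the true $B$ and at $\Sigma=v\Omega$ (see (9) and (12) below), where $v$ maximizes
$$
M_\nu(v)=v^{-q\beta}\Big\{\int(1+\beta s/v)^{-q}\,d\nu(s)-\xi\Big\}.
$$
Replacing $s$ by $s/v$, we may assume $v=1$; we call this standardizing $\nu$ at $v$.

Put $t=t(s)=(1+\beta s)^{-1}$ and
$$
k(t)=\frac{1-t}{(2-t)^m},\qquad F(t)=t^qk(t),\qquad S(t)=t^q(t+\beta-1).
$$
For $z=\Omega^{-1/2}\epsilon$, Gaussian integration gives
$$
A=Ew(z)=\int t^q d\nu,\qquad J=E(1-\beta z_1^2)w(z)=\int t^m d\nu,\qquad K=Ez_1^2w^2(z)=\frac1\beta\int F(t)\,d\nu .
$$
Also $M_\nu'(v)=qv^{-q\beta-1}\{S(t_0)-\int S(t(s/v))\,d\nu\}$. A standardized law therefore satisfies the scale equation
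$$
\int S(t)\,d\nu=S(t_0)=\beta^2t_0^m. \tag{1}
$$
Note that $S$ is strictly increasing wherever it is positive.

The sandwich covariance of $\operatorname{vec}\hat B$ is $KJ^{-2}\,\Omega\otimes Q_n^{-1}$, whereas $W_n$ uses $\zeta^m\,\Omega\otimes Q_n^{-1}$. So all the eigenvalues that define the CSIF are equal to
$$
\bar c(\nu)=\zeta^{-m}K/J^2 .
$$
To include limits of mixtures, we allow mass at $s=0$ and $s=\infty$.

**Definition 1.** Let $\mathcal S$ be the set of probability measures $\nu$ on $[0,\infty]$ for which $v=1$ is a global maximizer of $M_\nu$. The largest inflation factor is $C_d(\beta)=\sup_{\nu\in\mathcal S}\bar c(\nu)$.

The model corresponds to the point mass $\delta_1$, so $C_d(\beta)\ge\bar c(\delta_1)=1$.

## 3 Worst-case Level of the Wald-type Tests

A bound on the CSIF does not by itself control the level uniformly. The criterion can have several global maximizers, or be almost flat over many orders of magnitude, and then $\hat\Sigma$ need not converge. The next theorem shows that these situations add nothing to the worst case.

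**Theorem 2.** *Assume (C1) of Appendix A.1. For every $\beta>0$ and $u>0$,*
$$
\lim_{n\to\infty}\ \sup P(W_n>u)=P\big(C_d(\beta)\chi^2_r>u\big). \tag{2}
$$
*The supremum is over all null distributions satisfying (C2). These have i.i.d. errors from any normal scale mixture or, in the one-sample problem, independent errors with arbitrary scales.*

*The right side of (2) also equals $\sup_\nu\liminf_nP_\nu(W_n>u)$, taken over fixed mixing laws with compact support in $(0,\infty)$.*

**Proof.** See Appendix A.2. ∎

Thus $C_d(\beta)\chi^2_{r,\alpha}$ is the smallest critical value with uniform asymptotic level $\alpha$. The uncorrected test is valid, at one level or at all levels, exactly when $C_d(\beta)=1$. By conditioning, the one-sample result also covers arbitrarily dependent random scales that are independent of the Gaussian factors.

## 4 The Largest Chi-Square Inflation Factor

### 4.1 Explicit value

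Define
$$
\varphi(t)=\frac{\kappa^m}{\beta^3}\,\frac{(1-t)(t+\beta-1)}{t^2(2-t)^m},\qquad t_0\le t\le1 .
$$

**Theorem 3.** *For all $d$ and $\beta$ we have $\max\varphi\le C_d(\beta)<\infty$. If $\beta\le3/4$, or if $d\le6$ and $\beta\le1$, then*
$$
C_d(\beta)=\max_{t_0\le t\le1}\varphi(t).
$$
*In these cases a least favourable law is $\eta\delta_s+(1-\eta)\delta_\infty$, where $t(s)$ maximizes $\varphi$ and $\eta=S(t_0)/S(t(s))$.*

**Proof.** See Appendix A.3. ∎

The worst case is then a single normal component together with gross outliers. Taking $t=1-1/m$ shows that, for fixed $\beta$, $C_d(\beta)$ grows at least as fast as a constant times $\kappa^m/m$.

### 4.2 Infinitesimal change and the critical tuning parameter

Let
$$
\Psi(t)=\frac{F(t)}{F(t_0)}-2\Big(\frac t{t_0}\Big)^m+1+\Lambda\Big(\frac{S(t)}{S(t_0)}-1\Big),\qquad
\Lambda=\frac{\beta\{(1+\beta)(1+2\beta)+2m\beta^2\}}{(1+2\beta)(1+q\beta^2)} .
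$$
The constant $\Lambda$ is chosen so that $\Psi(t_0)=\Psi'(t_0)=0$.

**Theorem 4.** *For $0<s<\infty$, the CSIF of $(1-\varepsilon)\delta_1+\varepsilon\delta_s$, after standardization, is $1+\varepsilon\Psi(t(s))+o(\varepsilon)$. Moreover, $C_d(\beta)=1$ if and only if $\Psi\le0$ on $[0,1]$.*

**Proof.** See Appendix A.4. ∎

So the infinitesimal change of the CSIF settles the global question, provided the scale functional is allowed to move. That movement produces the term in $\Lambda$. Without it, gross outliers ($t=0$) would give slope $+1$ for every $\beta$.

Let $b_d>1/2$ be the unique positive solution of
$$
(1+\beta)(4-\beta^{-2})=d/2+1. \tag{3}
$$

**Theorem 5.** *For every $d$ there is a finite $\beta_d\ge b_d$ such that $C_d(\beta)=1$ if and only if $\beta\ge\beta_d$. Furthermore:*

1. *$\beta_d=b_d$ for $d\le6$;*
2. *$\beta_d<1$ for $d\le9$, and $\beta_d>1$ for $d\ge10$;*
3. *$\beta_d\sim2^{d/2+1}/(ed)$ as $d\to\infty$.*

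**Proof.** See Appendix A.5. ∎

To three decimals, $\beta_1,\dots,\beta_6$ are $0.573,\ 0.603,\ 0.636,\ 0.673,\ 0.715,\ 0.761$.

### 4.3 Arbitrary symmetric errors

In the customary range $\beta\le1$, the factor remains bounded outside the class of scale mixtures.

**Theorem 6.** *Let the errors be i.i.d. and symmetric about zero, and suppose that the population criterion has a maximizer at the true $B$. The CSIF at this maximizer is at most $\kappa^m/\{4\beta(1-\beta)\}$ if $\beta<1$, and at most $3^m/e$ if $\beta=1$. For $\beta\le1/2$,*
$$
\frac1{4\beta(1-\beta)}\le C_d(\beta)\le\frac{\kappa^m}{4\beta(1-\beta)} .
$$

**Proof.** See Appendix A.6. ∎

Hence $C_d(\beta)\sim1/(4\beta)$ as $\beta\downarrow0$, and the worst-case level tends to one. In contrast, the univariate one-sample test at $\beta=0$ is asymptotically Student's test, which is valid at the usual levels.

## 5 Examples

### 5.1 Tests for a Normal Mean and for Regression Coefficients

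Let $d=1$. At $\beta=1$ the mechanism can be seen directly. Equation (1) forces $J$ to equal its model value. The integrand of $K=\int s(1+2s)^{-3/2}d\nu$ is largest at $s=1$. Hence $\bar c(\nu)\le1$.

Table 1 gives rounded numerical values from Theorems 2 and 3.

*Table 1: Worst case over normal scale mixtures for $d=r=1$ and nominal level $0.05$.*

| $\beta$ | 0.1 | 0.25 | 0.3 | 0.4 | 0.5 | 0.573 |
|---|---|---|---|---|---|---|
| $C_1(\beta)$ | 2.934 | 1.444 | 1.285 | 1.10 | 1.018 | 1 |
| Worst-case level | 0.253 | 0.103 | 0.084 | 0.062 | 0.052 | 0.050 |
| Outlier proportion $1-\eta$ | 0.82 | 0.59 | 0.52 | 0.37 | 0.18 | 0 |
| Efficiency $\zeta^{-3/2}$ at the model | 0.99 | 0.94 | 0.92 | 0.88 | 0.84 | 0.81 |

For small $\beta$ the least favourable law is very heavily contaminated. The table does not suggest that a few outliers cause distortions of this size.

### 5.2 Test for Zero Correlation

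Ghosh et al. (2016, Section 6.2) also test $\rho=0$ in the bivariate normal model, dividing $n\hat\rho^2$ by its model variance. No tuning parameter makes this test valid over scale mixtures. For $0<\eta\le1$ consider
$$
\nu_\eta=\eta\delta_1+(1-\eta)\{\xi\delta_0+(1-\xi)\delta_\infty\}. \tag{4}
$$
As a function of $\Sigma$, its population criterion is exactly $\eta$ times that of the model. The maximizer is unchanged and the Hessian is multiplied by $\eta$. The variance of the estimating function $z_1z_2w(z)$ is also multiplied by $\eta$. By reflection symmetry, $\rho$ decouples from the other parameters, so its CSIF is $1/\eta$.

Now move the atoms at $0$ and $\infty$ to $1/N$ and $N$. As $N\to\infty$, the maximizers converge to the model value, as at the end of Appendix A.2. The criterion converges locally with two derivatives, so the maximizer is eventually unique and nondegenerate. The usual M-estimator limit then applies, with factors tending to $1/\eta$. The worst-case asymptotic level is therefore one for every $\beta>0$.

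### 5.3 Tests Based on the Logarithmic Divergence

The estimator studied by Fujisawa and Eguchi (2008) maximizes $|\Sigma|^{-\beta/(2+2\beta)}A_n$. It has the same estimating equation for $B$ as the MDPDE, but gross outliers do not bias its scale. Under $\eta\delta_1+(1-\eta)\delta_\infty$ its functional is unchanged, while $J$ and $K$ are multiplied by $\eta$. The CSIF for $B$ is thus $1/\eta$, which is unbounded for every $\beta$. The scale bias of the MDPDE is what protects the level of its test.

## 6 On Choosing the Tuning Parameter

Ghosh et al. (2016, Section 7) regard $\beta\in[0.1,0.25]$ as often reasonable, on grounds of efficiency and influence. Theorem 5 supplies another criterion: $\beta_d$ is the most efficient positive tuning parameter that needs no correction under scale mixtures.

This validity does not come from long confidence intervals. By (1) and (16) below, every $\nu\in\mathcal S$ has $A\le t_0^q$. Jensen's inequality gives $A\ge(1+\beta\int s\,d\nu)^{-q}$, so $\int s\,d\nu\ge1$. In other words, the scatter functional never exceeds the error covariance. Under any fixed scale mixture with finite variance, the Wald-type interval is therefore asymptotically at most $\zeta^{m/2}$ times as long as the classical one.

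For $d=1$ and $\beta=\beta_1$ this ratio is $1.113$. For $\beta=1/2$, with the critical value multiplied by $C_1(1/2)$, it is $1.102$.

## 7 Concluding Remarks

The largest CSIF determines the worst-case asymptotic level of the Wald-type tests over normal scale mixtures. It equals one precisely on a half-line of tuning parameters, and this half-line meets $(0,1]$ only for $d\le9$. The phenomenon is specific: it fails for the correlation test and for the logarithmic divergence.

Two limitations should be noted. For $d\ge7$ and $3/4<\beta<\beta_d$ we have not reduced $C_d(\beta)$ to a one-dimensional maximum. Our results also do not cover asymmetric contamination, or regression errors whose scales depend on the covariates.

## References

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *J. Math. Sci.* 139, 6497–6505.

Basu, A., Ghosh, A., Martín, N. and Pardo, L. (2018). Robust Wald-type tests for non-homogeneous observations based on the minimum density power divergence estimator. *Metrika* 81, 493–522.

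Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 549–559.

Basu, A., Mandal, A., Martín, N. and Pardo, L. (2016). Generalized Wald-type tests based on minimum density power divergence estimators. *Statistics* 50, 1–26.

Collins, J. R. (1977). Upper bounds on asymptotic variances of M-estimators of location. *Ann. Statist.* 5, 646–657.

Collins, J. R. and Portnoy, S. L. (1981). Maximizing the variance of M-estimators using the generalized method of moment spaces. *Ann. Statist.* 9, 567–577.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1278–1302.

Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.* 99, 2053–2081.

Ghosh, A., Basu, A. and Pardo, L. (2015). On the robustness of a divergence based test of simple statistical hypotheses. *J. Statist. Plann. Inference* 161, 91–108.

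Ghosh, A., Mandal, A., Martín, N. and Pardo, L. (2016). Influence analysis of robust Wald-type tests. *J. Multivariate Anal.* 147, 102–126. arXiv:1406.6519.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions.* Wiley.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 453–468.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.* 22, 1081–1114.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* 15, 780–799.

*Robust Rao's score tests on correlation matrices under elliptical distributions* (2026). arXiv:2612.12504.

Salibian-Barrera, M. and Zamar, R. H. (2004). Uniform asymptotics for robust location estimates when the scale is unknown. *Ann. Statist.* 32, 1434–1447.

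Székely, G. J. (2006). Student's t-test for scale mixture errors. *IMS Lecture Notes Monogr. Ser.* 49, 9–15.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

## A Appendix

### A.1 Conditions and existence of the estimator

The integers $p,d,r$ are fixed.

**(C1)** $Q_n$ is nonsingular and $x_i^TQ_n^{-1}x_i\le C_0$ for all $i$ and $n$.

**(C2)** $\epsilon_i=\sqrt{s_i}\,\Omega^{1/2}Z_i$, where $\Omega$ is positive definite, $Z_i\sim\mathcal N_d(0,I)$, $0<s_i<\infty$, and all the $s_i$ and $Z_i$ are independent. Either the $s_i$ have a common law, or $p=1$ and $x_i\equiv1$.

The MDPDE exists almost surely when $n\xi>p+d-1$. Indeed, almost surely no $p+d$ observations satisfy a common relation $a^Ty_i=b^Tx_i$ with $a\ne0$. So there is $\eta>0$ such that, for every $B$ and every unit vector $a$, at most $p+d-1$ residuals have a component along $a$ of modulus less than $\eta$. Hence $M_n<0$ when $\lambda_{\min}(\Sigma)$ is small.

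Since $\sup M_n>0$ and $M_n\le|\Sigma|^{-\beta/2}$, a maximizing sequence keeps $\Sigma$ in a compact set. Along a subsequence each residual converges or tends to infinity. The finite limits are realized by a single $B$, because linear images are closed. This $B$ and the limiting $\Sigma$ attain the supremum.

### A.2 Proof of Theorem 2

Take any sequence of null distributions satisfying (C2). By equivariance, assume that the true coefficient is zero, $l_0=0$, $\Omega=I$, $Q_n=I$ and $L^TL=I$. Let $\nu_n$ be the average of the laws of the $s_i$.

Put $\Theta=B\Sigma^{-1/2}$ and $z=\Sigma^{-1/2}\epsilon-\Theta^Tx$, and regard $A_n$ and $M_n$ as functions of $(\Theta,\Sigma)$. Write $\bar A_n$ and $\bar M_n$ for their expectations. We have
$$
W_n=n\zeta^{-m}|\hat\Pi\operatorname{vec}\hat\Theta|^2, \tag{5}
$$
where $\hat\Pi$ is the orthogonal projection onto the range of $(\hat\Sigma^{1/2}\otimes I)L$.

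Let $\bar Pf=n^{-1}\sum Ef(x_i,\epsilon_i)$ and $\mathbb G_nf=n^{-1/2}\sum\{f(x_i,\epsilon_i)-Ef(x_i,\epsilon_i)\}$. In both cases of (C2), $x$ and $\epsilon$ are independent under $\bar P$.

Let $\mathcal F$ consist of $w(z)$ times monomials of degree at most two in $x$ and at most two in $z$, for all $(\Theta,\Sigma)$, together with differences of such functions. Each factor $z_j^be^{-\beta z_j^2/2}$ is a fixed function of bounded variation applied to a linear form in $(x,\epsilon)$. Such classes have polynomial covering numbers, uniformly in the underlying measure (Nolan and Pollard, 1987, Lemma 22). So does the uniformly bounded class $\mathcal F$.

Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Sections 2.2–2.3) require only independence. They give
$$
E\sup_{\mathcal F}|\mathbb G_nf|=O(1),\qquad
\limsup_nE\sup_{f\in\mathcal F,\ \bar Pf^2\le\delta}|\mathbb G_nf|\le\omega(\delta). \tag{6}
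$$
Here $\omega(\delta)\to0$ as $\delta\downarrow0$, and $\omega$ does not depend on the sequence of distributions. For the second bound, note that the squared empirical radius is at most $\delta+n^{-1/2}\sup|\mathbb G_nf^2|=\delta+o_P(1)$.

Define $T=(I+\beta s\Sigma^{-1})^{-1}$ and
$$
J_n(\Sigma)=\int|T|^{1/2}T\,d\nu_n,\qquad
U_n(\Sigma)=n^{-1/2}\sum_i x_i(\Sigma^{-1/2}\epsilon_i)^Tw(\Sigma^{-1/2}\epsilon_i).
$$
The summands of $U_n$ are centred, so $\sup_\Sigma\|U_n(\Sigma)\|=O_P(1)$.

**Lemma 7.** *We have $\bar A_n(0,\hat\Sigma)\ge\xi-o_P(1)$ and $J_n(\hat\Sigma)\succeq(\xi^3-o_P(1))I$. Moreover,*
$$
\sqrt n\,\hat\Theta=U_n(\hat\Sigma)J_n(\hat\Sigma)^{-1}+o_P(1), \tag{7}
$$
$$
0\le A_n(\hat\Theta,\hat\Sigma)-A_n(0,\hat\Sigma)=O_P(n^{-1}). \tag{8}
$$

**Proof.** With $\mu_i=\Theta^Tx_i$,
$$
\bar A_n(\Theta,\Sigma)=\int|T|^{1/2}\,\frac1n\sum_ie^{-\beta\mu_i^TT\mu_i/2}\,d\nu_n .
$$
The eigenvalues of $T$ lie in $[0,1]$, so $T\succeq|T|I$. By Jensen's inequality, $\int|T|^{3/2}d\nu_n\ge\bar A_n(0,\Sigma)^3$. Hence $J_n(\Sigma)\succeq\bar A_n(0,\Sigma)^3I$.

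Using $1-e^{-\lambda y}\ge\lambda(1-e^{-y})$ for $\lambda\in[0,1]$, we also get
$$
\bar A_n(0,\Sigma)-\bar A_n(\Theta,\Sigma)\ge\bar A_n(0,\Sigma)^3\,\frac1n\sum_i\big(1-e^{-\beta|\mu_i|^2/2}\big)\ge c_1\bar A_n(0,\Sigma)^3\min(\|\Theta\|^2,1), \tag{9}
$$
with $c_1=c_1(\beta,C_0)>0$. For $\|\Theta\|\le1$, the last step follows from $|\mu_i|^2\le C_0$ and $n^{-1}\sum|\mu_i|^2=\|\Theta\|^2$. For larger $\Theta$ it follows by monotonicity along rays.

The value $A_n(\hat\Theta,\hat\Sigma)$ is at least $\xi$ and at least $A_n(0,\hat\Sigma)$. By (6) and (9), the first two claims follow, and $\hat\Theta=o_P(1)$.

At $\Theta=0$ the gradient of $A_n$ is $\beta n^{-1/2}U_n(\Sigma)$. Its Hessian is the map $\Theta\mapsto-\beta\Theta J_n(\Sigma)$, up to $o_P(1)$ uniformly in $\Sigma$. Its third derivatives in $\Theta$ are uniformly bounded. Expanding the first-order condition gives (7), and expanding $A_n$ gives (8). ∎

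**Lemma 8.** *Suppose that $\nu_n\to\nu$ weakly on $[0,\infty]$, with $\nu((0,\infty))>0$ and $\sup M_\nu>0$. Let $\mathcal K$ be a compact set of positive definite matrices. Then only finitely many global maximizers $v_1,\dots,v_\ell$ of $M_\nu$ have $v_jI\in\mathcal K$. If there are none, $P(\hat\Sigma\in\mathcal K)\to0$. Otherwise, with $c_j$ the CSIF of $\nu$ standardized at $v_j$,*
$$
P(W_n>u,\ \hat\Sigma\in\mathcal K)\le\max_jP(c_j\chi^2_r>u)+o(1), \tag{10}
$$
$$
P(W_n>u)\ge\min_jP(c_j\chi^2_r>u)-P(\hat\Sigma\notin\mathcal K)-o(1). \tag{11}
$$

**Proof.** Locally uniformly in probability, $M_n(0,\Sigma)$ converges to $|\Sigma|^{-\beta/2}(\int|T|^{1/2}d\nu-\xi)$. Strict convexity of $y\mapsto\log(1+e^y)$ gives
$$
|T|^{1/2}\le(1+\beta s/v)^{-q},\qquad v=|\Sigma|^{1/d}. \tag{12}
$$
For $0<s<\infty$ the inequality is strict unless $\Sigma=vI$. So the maximizers of the limit are the matrices $vI$ with $v$ maximizing $M_\nu$.

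The function $M_\nu$ is real analytic. It is nonconstant, being positive somewhere and tending to zero at infinity. Its maximizers are therefore isolated.

On $\{\hat\Sigma\in\mathcal K\}$, (8) gives
$$
M_n(0,\hat\Sigma)\ge\sup_\Sigma M_n(0,\Sigma)-O_P(n^{-1}). \tag{13}
$$
If $\ell=0$, some matrix has a larger limiting criterion than every point of $\mathcal K$, so $P(\hat\Sigma\in\mathcal K)\to0$. Otherwise, on this event, the distance from $\hat\Sigma$ to $\{v_1I,\dots,v_\ell I\}$ is $o_P(1)$.

We next show that the signs of the errors do not affect which maximizer is selected. Choose disjoint compact neighbourhoods $N_j$ of $v_jI$, each containing only one maximizer of the limit. Let $R_j=\max_{N_j}M_n(0,\cdot)$, and let $\hat\jmath$ be the first index maximizing $R_j$. The maximizers of $M_n(0,\cdot)$ and of $\bar M_n(0,\cdot)$ over $N_j$ both converge to $v_jI$. Hence, by (6),
$$
R_j=\max_{N_j}\bar M_n(0,\cdot)+n^{-1/2}\mathbb G_nf_j+o_P(n^{-1/2}),\qquad f_j(\epsilon)=v_j^{-q\beta}w(\epsilon/\sqrt{v_j}).
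$$

For $j\ne j'$, the function $f_j-f_{j'}$ is bounded and nonconstant. Its conditional variance given $s$ is continuous and positive on $(0,\infty)$. So the variance of $\mathbb G_n(f_j-f_{j'})$ stays away from zero. The Berry–Esseen theorem then gives $P(|R_j-R_{j'}|\le n^{-3/4})\to0$, whatever the deterministic terms are. Together with (13), this yields $P(\hat\Sigma\in\mathcal K\setminus N_{\hat\jmath})\to0$.

Let $J^{(j)}$ and $K^{(j)}>0$ be the values of $J$ and $K$ for $\nu$ standardized at $v_j$. By (5), (6) and (7), on $\{\hat\Sigma\in\mathcal K\}$,
$$
W_n=W_n^*+o_P(1),\qquad W_n^*=\zeta^{-m}\big(J^{(\hat\jmath)}\big)^{-2}\,|L^T\operatorname{vec}U_n(v_{\hat\jmath}I)|^2 .
$$
Now condition on the errors up to sign, as in Efron (1969). This fixes $\hat\jmath$. Each $L^T\operatorname{vec}U_n(v_jI)$ becomes a sum of independent random signs with coefficients of order $n^{-1/2}$. Its conditional covariance tends in probability to $K^{(j)}I_r$. By the central limit theorem,
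$$
P(W_n^*>u)=\sum_jP(\hat\jmath=j)\,P(c_j\chi^2_r>u)+o(1).
$$
This proves (10) and (11). ∎

**Upper bound in (2).** Fix $0<\delta<1-\xi$ and let $E_\delta=\{\bar A_n(0,\hat\Sigma)\ge\xi+\delta\}$.

First consider the complement of $E_\delta$. Stationarity of $M_n$ in the scale of $\Sigma$ gives
$$
\frac1n\sum_i|\hat z_i|^2w(\hat z_i)=d\,\{A_n(\hat\Theta,\hat\Sigma)-\xi\},
$$
where the $\hat z_i$ are the standardized residuals. The functions $w$ and $|z|^2w$ are Lipschitz, and $\hat\Theta=o_P(1)$. So by (6), outside $E_\delta$ we have $\bar P(|z|^2w)\le d\delta+o_P(1)$ at $(0,\hat\Sigma)$.

Since $w^2\le w$, each entry of $U_n(\hat\Sigma)$ then has the form $\mathbb G_nf$ with $\bar Pf^2\le d\delta+o_P(1)$. By (5), (6) and Lemma 7,
$$
\limsup_nP(W_n>u,\ E_\delta^c)\le C_1u^{-1/2}\omega(2d\delta), \tag{14}
$$
where $C_1$ depends only on $p,d,\beta$.

Next consider $E_\delta$. The function $v\mapsto\bar A_n(0,vI)$ increases strictly from $0$ to $1$. Rescale the errors so that $\bar A_n(0,I)=\xi+\delta$; this changes neither $W_n$ nor $E_\delta$. From any subsequence, extract a further one along which $\nu_n\to\nu$ on $[0,\infty]$. On $E_\delta$, (12) gives $|\hat\Sigma|\ge1$, and hence $\max M_n\le1$. There are two cases.

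- Suppose $\nu(\{0\})>\xi$. Then $M_\nu(v)>1$ for some small $v$, so $P(E_\delta)\to0$.

- Suppose $\nu(\{0\})\le\xi$. Since $M_\nu(1)=\delta>0$, the law $\nu$ charges $(0,\infty)$. Choose $\lambda>0$ with $\int(1+\beta s/\lambda)^{-1/2}d\nu<\xi+\delta$. We have
$$
\bar A_n(0,\Sigma)\le\int\{1+\beta s/\lambda_{\min}(\Sigma)\}^{-1/2}d\nu_n . \tag{15}
$$
So $\lambda_{\min}(\hat\Sigma)\ge\lambda$ on $E_\delta$ for large $n$. Also $|\hat\Sigma|^{-\beta/2}\ge M_n(0,I)=\delta+o_P(1)$. Thus, up to an event of vanishing probability, $E_\delta$ forces $\hat\Sigma$ into a fixed compact set, and Lemma 8 applies.

In both cases $\limsup P(W_n>u,E_\delta)\le P(C_d(\beta)\chi^2_r>u)$. Add (14) and let $\delta\downarrow0$. The sequence of distributions was arbitrary, so the upper bound is uniform.

**Lower bound in (2).** Let $\nu\in\mathcal S$. Then $\nu(\{0\})\le\xi$, because $M_\nu$ is bounded above. Also $M_\nu(1)\ge0$. For $0<\eta<1$ put $\nu'=(1-\eta)\nu+\eta\delta_1$. The criterion is affine in the mixing law. So $M_{\nu'}$ has a positive maximum, attained only at $1$, and $\nu'(\{0\})<\xi$.

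Let $\nu^N$ be obtained from $\nu'$ by clipping $s$ to $[1/N,N]$. Then $M_{\nu^N}\to M_{\nu'}$ locally uniformly. For large $N$, the function $M_{\nu^N}$ is negative on a fixed interval $(0,v_0]$, and it is always at most $v^{-q\beta}$. Therefore all its maximizers tend to $1$, and the corresponding factors tend to $\bar c(\nu')$.

For i.i.d. scales from a fixed $\nu^N$, Lemma 7 and (15) bound $\lambda_{\min}(\hat\Sigma)$ below. The inequality $|\hat\Sigma|^{-\beta/2}\ge\max M_n$ bounds $|\hat\Sigma|$ above. So $\hat\Sigma$ lies in a fixed compact set with probability tending to one. Apply (11), let $N\to\infty$ and then $\eta\downarrow0$, and take the supremum over $\nu$. This proves both assertions. ∎

### A.3 Proof of Theorem 3

For $t=t(s)\in[t_0,1)$ let $\nu=\eta\delta_s+(1-\eta)\delta_\infty$, with $\eta=S(t_0)/S(t)\le1$. By monotonicity of $S$, $M_\nu'$ is positive on $(0,1)$ and negative on $(1,\infty)$. Thus $\nu\in\mathcal S$, and substitution gives $\bar c(\nu)=\varphi(t)$. This proves the lower bound.

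For general $\nu\in\mathcal S$, let $\bar t$ and $\bar k$ be the means of $t$ and $k(t)$ under the probability measure $t^qd\nu/A$. Then $J=A\bar t$ and $K=A\bar k/\beta$, and (1) reads $A(\bar t+\beta-1)=S(t_0)$.

Lyapunov's inequality $A^m\le J^q$ gives $A\le\bar t^{\,q}$, so $S(\bar t)\ge S(t_0)$. Consequently
$$
\bar t\ge t_0,\qquad \bar c(\nu)=\frac{\kappa^m}{\beta^3}\,\bar k\,\frac{\bar t+\beta-1}{\bar t^{\,2}} . \tag{16}
$$
In particular $C_d(\beta)<\infty$.

By Jensen's inequality, $\bar k\le\hat k(\bar t)$, where $\hat k$ is the least concave majorant of $k$ on $[0,1]$. We have
$$
k''(t)=m(2-t)^{-m-2}\{m-3-(m-1)t\}.
$$
For $d\le4$ the function $k$ is concave, and (16) gives $\bar c(\nu)\le\varphi(\bar t)$.

For $d\ge5$, $k$ is first convex and then concave. Let $\tau$ be the unique zero in $(0,1)$ of $k(t)-tk'(t)-k(0)$, a function that is negative on $(0,\tau)$ and positive on $(\tau,1]$. Then $\hat k=k$ on $[\tau,1]$, and $\hat k(t)=k(0)(1+\mu t)$ on $[0,\tau]$, where
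$$
\mu\ge\frac{k'(0)}{k(0)}=\frac{d-2}4>0 .
$$
Since $k'(\tau)>0$ and $k$ is maximal at $(d-2)/d$, we have $\tau<(d-2)/d$. If $\bar t\ge\tau$, then again $\bar c(\nu)\le\varphi(\bar t)$.

For $d=5,6$,
$$
k(\tfrac12)-\tfrac12k'(\tfrac12)=(2/3)^m(1-m/6)>2^{-m}=k(0),
$$
so $\tau<1/2$. If $\beta\le1$, then $\bar t\ge t_0\ge1/2$, which settles this case.

Finally let $d\ge5$, $b=1-\beta\ge1/4$ and $\bar t<\tau$. On $(0,\tau]$,
$$
t^2\frac{d}{dt}\,\frac{(1+\mu t)(t-b)}{t^2}=b\Big(\mu+\frac2t\Big)-1\ge b\Big(\frac{d-2}4+2+\frac4{d-2}\Big)-1\ge4b-1\ge0 .
$$
So (16) gives $\bar c(\nu)\le\varphi(\tau)$, with $\tau\in[t_0,1]$. ∎

### A.4 Proof of Theorem 4

For $\nu\in\mathcal S$ put $j=J/t_0^m$. By (1), $\int\Psi\,d\nu=j^2\bar c(\nu)-2j+1$. Equivalently,
$$
j^2\{\bar c(\nu)-1\}=\int\Psi\,d\nu-(j-1)^2 . \tag{17}
$$
Hence $\Psi\le0$ implies $C_d(\beta)=1$.

The criterion of $(1-\varepsilon)\delta_1+\varepsilon\delta_s$ tends to $-\infty$ at zero, is positive for large $v$, and tends to zero at infinity. So it has a maximizer $v_\varepsilon$. The scale equation gives $S(t(1/v_\varepsilon))=S(t_0)+O(\varepsilon)$, whence $v_\varepsilon=1+O(\varepsilon)$.

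After standardization, $j=1+O(\varepsilon)$. Since $\Psi$ has a double zero at $t_0$, we also have $\int\Psi\,d\nu=\varepsilon\Psi(t(s))+o(\varepsilon)$. Now (17) gives the stated expansion. If $\Psi$ is positive somewhere, then it is positive at an interior point, and so $C_d(\beta)>1$. ∎

### A.5 Proof of Theorem 5

Let $V_d=\{\beta>0:C_d(\beta)=1\}$. By Theorem 4 it is closed in $(0,\infty)$.

**Step 1: the bound $b_d$.** We have $\varphi(t_0)=1$ and
$$
\varphi'(t_0)=\kappa^{-1}\{m-(1+\beta)(4-\beta^{-2})\}.
$$
The left side of (3) is nonpositive for $\beta\le1/2$ and increasing afterwards. So Theorem 3 gives $V_d\subset[b_d,\infty)$.

Let $d\le6$ and $b_d\le\beta\le1$. By Appendix A.3, the tangent $\ell_0+\ell_1t$ to $k$ at $t_0$ majorizes $k$, and in particular $\ell_0>0$. By (16), $\bar c(\nu)$ is at most
$$
\kappa^m\beta^{-3}(\ell_1+\ell_0y)\{1-(1-\beta)y\},\qquad y=1/\bar t\le1/t_0 .
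$$
This function of $y$ is concave. At $1/t_0$ it has value one and derivative $-t_0^2\varphi'(t_0)\ge0$. Hence $[b_d,1]\subset V_d$ for $d\le6$.

**Step 2: an integral representation.** Define
$$
h(t)=\frac{d-2-(d+1)t}{(2-t)^{m+2}},\qquad a(\beta)=2\kappa^{-m-1}N(\beta),\qquad N(\beta)=\frac{d\beta^2(2\beta-1)-1}{d\beta^2+2}.
$$
Differentiation gives $t^{1-q}F'(t)=\{d-(d+1)t\}(2-t)^{-m-1}$, and the derivative of this expression is $mh(t)$.

The function $F(t_0)\Psi-F$ is a linear combination of $1$, $t^q$ and $t^m$. The coefficient of $t^m$ is $-\beta\kappa^{-m}(2-\Lambda/\beta^2)=-a(\beta)$. Therefore $F(t_0)(t^{1-q}\Psi')'=m(h-a)$. Integrating twice from $t_0$,
$$
F(t_0)\Psi(t)=\frac mq\int_{t_0}^t(t^q-y^q)\{h(y)-a(\beta)\}\,dy . \tag{18}
$$
On either side of $t_0$, this integrates $h-a$ against a positive weight. In particular, $a\ge\max h$ is sufficient for $\beta\in V_d$, and $a\ge h(t_0)$ is necessary. Since $a(\beta)\to\infty$, the set $V_d$ is nonempty.

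We also have
$$
h'(t)=(m+1)\{d-4-(d+1)t\}(2-t)^{-m-3}.
$$
So $h$ increases up to $t_*=(d-4)/(d+1)$ and then decreases.

When $N>0$, writing $N=\{2\beta-1-1/(d\beta^2)\}/\{1+2/(d\beta^2)\}$ shows that $(\log N)'>2/(2\beta-1)$. Also $(\log\kappa)'=1/\{(1+\beta)(1+2\beta)\}$. It follows that, for $\beta>1$,
$$
a'(\beta)>0\quad\text{whenever}\quad m+1\le2\beta+4+\frac6{2\beta-1}. \tag{19}
$$
The right side is at least $5+2\sqrt6>9.5$. So the condition always holds for $d\le15$.

**Step 3: $d\le9$ and $\beta\ge1$.** We have $a(1)=2(2/3)^{m+1}(d-1)/(d+2)$. We claim that $a(1)>\max h$.

For $d\le3$, this follows from $\max h=h(0)=(d-2)2^{-m-2}$. For $4\le d\le9$, we have $\max h=2\{(d+1)/(d+6)\}^{m+2}$. The ratio $(d+1)/(d+6)$ is at most $2/3$ and at most $(d-1)/(d+2)$, and one of these inequalities is strict. This proves the claim.

By (19) and continuity, $V_d\supset(1-\eta,\infty)$ for some $\eta>0$. With Step 1, this gives $V_d=[b_d,\infty)$ for $d\le6$.

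**Step 4: $d=7,8,9$.** Here $b_d>4/5$, so it remains to consider $\beta\in[4/5,1]$. Then $t_*\le1/2\le t_0\le5/9$.

If $\Psi\le0$ on $[0,t_0]$, then $h(t_0)\le a$. Since $h$ decreases beyond $t_0$, (18) then gives $\Psi\le0$ on all of $[0,1]$. Thus $\beta\in V_d$ if and only if
$$
\int_x^1(y^q-x^q)\{h(yt_0)-a(\beta)\}\,dy\le0\qquad\text{for all }x\in[0,1].
$$
To show that $V_d$ is a half-line, it suffices to show that $h(yt_0)-a(\beta)$ decreases in $\beta$ for each $y\in[0,1]$. First,
$$
\frac{\partial}{\partial\beta}h(yt_0)=-yt_0^2h'(yt_0)\le\frac{25}{81}(m+1)\frac{41-4d}9\Big(\frac9{13}\Big)^{m+3}.
$$
For $d=7,8,9$ this is less than $0.16,\ 0.10,\ 0.05$ respectively.

On the same range of $\beta$,
$$
N'=2+\frac{2d\beta(2\beta-1)-8}{(d\beta^2+2)^2}>1.9,\qquad N\cdot(\log\kappa)'\le\frac{2\beta-1}{(1+\beta)(1+2\beta)}\le\frac16 .
$$
Hence $a'\ge2(2/3)^{m+1}\{1.9-(m+1)/6\}$. For $d=7,8,9$ this exceeds $0.21,\ 0.15,\ 0.11$ respectively, as required.

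**Step 5: $d\ge10$.** We have $b_{10}=1$, and $b_d>1$ for $d>10$. For $d=10$ and $\beta=1$,
$$
h(t_0)=\tfrac52(2/3)^{m+2}>\tfrac94(2/3)^{m+2}=a(1).
$$
So $V_d\subset(1,\infty)$ for all $d\ge10$.

Let $\beta\in V_d$. For $t\ge t_0$ we have $\Psi(t)\ge F(t)/F(t_0)-2(t/t_0)^m$. Therefore
$$
k(t)/t\le2\beta\kappa^{-m},\qquad t_0\le t\le1 . \tag{20}
$$

We claim that $a'(\beta)>0$. By (19), we need only exclude the case $d\ge16$ and $\beta\le(m-3)/2$. In that case $m\ge9$ and $\beta\ge b_{16}>3/2$.

The derivative of $\beta\kappa^{-m}$ has the sign of $2\beta+3+1/\beta-m$, which increases for $\beta\ge1$. So on $[3/2,(m-3)/2]$ the function $\beta\kappa^{-m}$ is largest at an endpoint. Since $\kappa\ge7/4$ at the right endpoint,
$$
2\beta\kappa^{-m}\le\max\{3(5/8)^m,\ (m-3)(4/7)^m\}<\tfrac16(7/8)^m .
$$
The last step uses $(7/5)^m>18$ and $(49/32)^m>6(m-3)$, both valid for $m\ge9$. The final expression is $k(t)/t$ at $t=6/7$. This contradicts (20) and proves the claim.

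Now take $\beta'$ slightly larger than $\beta$. Then $a(\beta')>a(\beta)$, and $t_0'=1/(1+\beta')$ satisfies $t_0'<t_0<1/2<t_*$. On $[0,t_0]$ we have $h\le h(t_0)\le a(\beta)<a(\beta')$. So the integral (18) for $\beta'$ is nonpositive when $t\le t_0$.

For $t>t_0$, split that integral at $t_0$. The part over $[t_0',t_0]$ is nonpositive. The part over $[t_0,t]$ is at most the corresponding integral for $\beta$, which is also nonpositive. Hence $\beta'\in V_d$.

Thus $V_d$ is nonempty and closed, and it contains a right neighbourhood of each of its points. It is therefore a half-line $[\beta_d,\infty)$, with $\beta_d>1$.

**Step 6: $d\to\infty$.** Taking $t=1-1/m$ in (20) gives $\beta_d\ge\kappa^m/(ed)$, where $\kappa=\kappa(\beta_d)\ge3/2$. So $m/\beta_d\to0$, which implies $\kappa^m\sim2^m$. Hence $\beta_d\ge(1-o(1))2^m/(ed)$.

Conversely, let $\beta=(1+\eta)2^m/(ed)$ with $\eta>0$ fixed. Then $t_0\to0$ and $a(\beta)\sim(1+\eta)/(em)$. For large $d$ we have $0\le h\le d(2/3)^{m+2}<a$ on $[0,1/2]$, so $\Psi\le0$ there.

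For $t>1/2$ we use the identity
$$
\frac mq\int_0^t(t^q-y^q)\{h(y)-a\}\,dy=F(t)-k(0)t^q-at^m .
$$
Removing $[0,t_0]$ from the range of integration adds at most $(m/q)at_0t^q$. Therefore
$$
F(t_0)\Psi(t)\le t^m\Big\{\frac{k(t)}t-a\Big(1-\frac{2mt_0}q\Big)\Big\}.
$$
With $y=1-t$, we have $k(t)/t=y(1+y)^{-m}/(1-y)$. Its supremum over $0\le y\le1/2$ is asymptotic to $1/(em)$. So $\Psi\le0$ on $[0,1]$ for large $d$, which proves part 3. ∎

### A.6 Proof of Theorem 6

Let $z$ be the error standardized by the scatter functional. Stationarity in $\Sigma$ gives $Ezz^Tw(z)=bI$, where $b=Ew(z)-\xi\ge0$. By symmetry, the coefficient blocks of the sandwich formula decouple from $\Sigma$. Apart from the factor $Q_n$, they are
$$
E(I-\beta zz^T)w(z)=\{\xi+(1-\beta)b\}I,\qquad Ezz^Tw^2(z)\preceq bI .
$$
For $\beta<1$, every eigenvalue entering the CSIF is therefore at most
$$
\frac{\zeta^{-m}b}{\{\xi+(1-\beta)b\}^2}\le\frac{\zeta^{-m}}{4\xi(1-\beta)}=\frac{\kappa^m}{4\beta(1-\beta)} .
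$$
For $\beta=1$ we use $Ezz^Tw^2\preceq e^{-1}I$, which gives the bound $\zeta^{-m}/(e\xi^2)=3^m/e$.

The same argument applies to $\nu\in\mathcal S$, since the integrands vanish at infinity. This proves the upper bound on $C_d(\beta)$.

Finally, the law $\nu_\eta$ in (4) belongs to $\mathcal S$, and $\bar c(\nu_\eta)=\eta/\{\beta+(1-\beta)\eta\}^2$. For $\beta\le1/2$, the choice $\eta=\beta/(1-\beta)$ gives the lower bound. ∎
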